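\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amssymb,amsthm,amsmath,a4wide}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\II}{{\mathbb I}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\NN}{{\mathbb N}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\T}{\mathcal T}
\newcommand{\x}{{\mathbf x}}
\newcommand{\y}{{\mathbf y}}
\newcommand{\z}{{\mathbf z}}
\newcommand{\mm}{{\mathbf m}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\gap}{\operatorname{gap}}
\numberwithin{equation}{section}

\title[Integrality gaps in avoidance of sure loss]{Integrality gaps in avoidance of sure loss for standardized functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

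\begin{document}

\begin{abstract}
Let $A\le B$ be $n$-variate standardized functions with values in $\{0,1/N,\dots,1\}$ that enclose a $k$-increasing function. We ask how much these bounds must be widened before they enclose a $k$-increasing function with values in the same set. For $k=1$ no widening is needed, and for $k=n$ discrepancy theory shows that $N^{-1}$ times a power of $\log N$ suffices. We prove that no bound of this form holds for any $2\le k\le n-1$. For $2\le k\le n-2$ the worst-case widening is at least of order $N^{-1/k}$ and at most of order $N^{-1/(k+1)}$. On a mesh with $m+1$ points in each coordinate, and for $2\le k\le n-4$, the worst case over all $N$ is $m^k$ units of $1/N$, up to a factor $O(\log^3 m)$.
\end{abstract}

\maketitle

\section{Introduction and motivation}\label{se:intro}

When a joint distribution is only partly known, the available information is often summarized by a lower and an upper bound for its distribution function. The basic consistency requirement for such bounds is avoidance of sure loss, which asks that some distribution function lies between them \cite{Wal91,PVMM16}. Omladi\v{c} and Stopar \cite{OS20,OS22} characterized this property for bounds that are quasi-copulas. Klement, Kokol Bukov\v{s}ek, Moj\v{s}kerc, Omladi\v{c}, Saminger-Platz and Stopar \cite{KKMOSS} extended the characterization to semicopulas and, under a condition on discontinuities, to standardized functions. They also replaced distribution functions by $k$-increasing functions of $n$ variables, a scale of classes studied in \cite{AMD17}. Their criterion is the same for every $k$: the bounds must pass a test on each formal union of $k$-boxes.

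Bounds obtained from counts take their values in a finite scale $\II_N=\{0,1/N,\dots,1\}$, and one would like the function between them to do the same. For $k=n$ this means finding a sample of size $N$ that is compatible with the bounds. The construction in \cite{KKMOSS} need not respect the scale, because each step divides the value of a test by the multiplicity of a point. This paper examines whether a better construction could avoid the division, at least if the bounds may be widened slightly. We call the necessary widening the \emph{integrality gap}.

At the two ends of the range of $k$ the gap is small. For $k=1$ the lower bound itself is a solution. For $k=n$ the question is a form of Tusn\'ady's problem, and a theorem of Aistleitner, Bilyk and Nikolov \cite{ABN18} bounds the gap by $O(N^{-1}(\log N)^{n-1/2})$. Logarithmic lower bounds for Tusn\'ady's problem are given in \cite{MNT20}. In the bivariate case, approximation by permutations is studied in \cite{Mag26}, and bounds on a finite scale are studied by means of alternating sign matrices in \cite{KP24,KPS26}. We know of no earlier estimate for $1<k<n$.

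We show that every intermediate class behaves worse than both ends, by a power of $N$. For $2\le k\le n-2$ we construct one $k$-increasing quasi-copula whose distance from all $k$-increasing functions with values in $\II_N$ is at least of order $N^{-1/k}$, for every $N$. If $3\le k\le n-2$, even the best approximation therefore converges more slowly than a random empirical distribution function converges to its limit. For $k=n-1$ we obtain lower bounds of order $N^{-2/3}$ when $n=3$ and $N^{-1/2}$ when $n\ge4$. A simple rounding procedure gives the upper bound $O(N^{-1/(k+1)})$ in all these cases. We do not determine the exact exponent on the unit cube. On finite meshes, in the worst case over $N$ and for $2\le k\le n-4$, we show that the simple procedure is optimal up to a logarithmic factor.

All our examples rest on one observation. If a box has volume zero for a $k$-increasing function, then the volumes of its parts for a nearby $k$-increasing function are small \emph{in total}. Seshadhri and Vondr\'ak \cite{SV10} used regions of modularity for a related purpose, to force many changes in a set function. Our first example combines this observation with a functional equation of de Rham's type \cite{dR57} and the familiar count of empty cells (cf.\ \cite{Dud69}). Our last example uses a chain of triangulated M\"obius bands, a standard source of large integers in homology (see, e.g., \cite{New19}).

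Section~\ref{se:prel} fixes the notation and Section~\ref{se:main} states the results. The three examples are constructed in Sections~\ref{se:self}--\ref{se:mesh}. Section~\ref{se:cube} turns them into standardized functions and quasi-copulas, and Section~\ref{se:proofs} completes the proofs.

\section{Notions and basic properties}\label{se:prel}

\subsection{On $k$-boxes, sure loss, and integrality gaps}

We write $\II=[0,1]$ and $[n]=\{1,\dots,n\}$, and \emph{increasing} is meant in the weak sense. A \emph{domain} is a product $X=X_1\times\dots\times X_n$ of non-empty compact subsets of $\RR$. Points $\x\le\y$ of $X$ determine a \emph{box} $R=[\x,\y]$. Its \emph{type} is the set of variables in which $\x$ and $\y$ differ, and $R$ is a \emph{$j$-box} if its type has $j$ elements. The \emph{volume} $V_F(R)$ is the iterated difference of $F\colon X\to\RR$ over $R$ in the variables of the type, the other variables being fixed. For a $0$-box it is a value of $F$.

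The function $F$ is \emph{$k$-increasing} if all $k$-boxes have non-negative volume. This property is preserved by increasing substitutions in the individual variables. The function is \emph{grounded} if it vanishes whenever some variable takes its least value. A grounded $k$-increasing function is $j$-increasing for $0\le j\le k$, since a $j$-box can be extended down to the least value in $k-j$ further variables without changing its volume.

A function on $\II^n$, or on the mesh $\II_m^n$, is \emph{standardized} if it is grounded, increasing, and equal to $1$ at $(1,\dots,1)$. Its $i$-th \emph{margin} is obtained by setting all variables except the $i$-th equal to $1$. A \emph{quasi-copula} is a standardized function on $\II^n$ which is $1$-Lipschitz in each variable and whose margins are the identity.

Following \cite{KKMOSS}, a pair $A\le B$ of standardized functions \emph{$k$-avoids sure loss} if $A\le C\le B$ for some $k$-increasing $C$. Suppose that $A$ or $B$ satisfies Condition~\textbf{S} of that paper, i.e., the discontinuities of all its one-variable sections lie in one countable set. Then \cite[Theorem~3.1]{KKMOSS} says that $k$-avoidance of sure loss on $\II^n$ is equivalent to
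\begin{equation}\label{eq:criterion}
L_k^{(A,B)}(\mathbf R)=\sum_{\y}\max\{m_{\mathbf R}(\y)A(\y),\,m_{\mathbf R}(\y)B(\y)\}\ge0
\end{equation}
for all finite formal unions $\mathbf R$ of $k$-boxes. Here $m_{\mathbf R}(\y)$ is the sum of the signs with which $\y$ occurs as a vertex of these boxes.

\begin{definition}
Let $A\le B$ be standardized functions on $\II^n$ or on $\II_m^n$ with values in $\II_N$. Let $\gap_{k,N}(A,B)$ be the infimum of all $\varepsilon\ge0$ such that
\[
A-\varepsilon\le G\le B+\varepsilon
\]
for some $k$-increasing standardized function $G$ with values in $\II_N$. Considering only pairs that $k$-avoid sure loss, we denote
\begin{itemize}
\item[(i)] by $\rho_{n,k}(N)$ the supremum of $\gap_{k,N}(A,B)$ over all pairs on $\II^n$;
\item[(ii)] by $\Gamma_{n,k}(m)$ the supremum of $N\cdot\gap_{k,N}(A,B)$ over all $N$ and all pairs on $\II_m^n$.
\end{itemize}
\end{definition}

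The following result is needed only for the comparison with the case $k=n$.

\begin{theorem}[\cite{ABN18}]\label{th:ABN}
For each $n$ there is a constant $c_n$ with the following property. If $Q$ is a continuous distribution function of a probability measure on $\II^n$ and $N\ge2$, then there are $N$ points in $\II^n$ whose empirical distribution function is uniformly within $c_nN^{-1}(\log N)^{n-1/2}$ of $Q$.
\end{theorem}

\subsection{Models and null boxes}

Our examples will prescribe the volumes of only some types of $k$-boxes. The remaining types are dealt with in Section~\ref{se:cube}.

Call $F\colon X\to\RR$ a \emph{signed distribution function} if $F(\x)=\nu(\{\z\in X\mid \z\le\x\})$ for a finite signed Borel measure $\nu$, and put $\var F=|\nu|(X)$. Linear combinations of such functions, and products of such functions in disjoint sets of variables, are again of this kind. So is every function on a finite domain. If $f$ and $g$ are continuous, increasing and non-negative, then $\min\{f(y),g(z)\}$ is the distribution function of a positive measure, and hence $2$-increasing.

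\begin{definition}
A \emph{model} $(F,\T)$ consists of a signed distribution function $F$ and a non-empty family $\T$ of $k$-element sets of variables such that $V_F(R)\ge0$ for every box $R$ with type in $\T$. Such a box is \emph{null} if $V_F(R)=0$. A function $H\colon X\to\RR$ is a \emph{$\delta$-approximation} of the model if
\[
V_H(R)\ge0\qquad\text{and}\qquad |V_H(R)-V_F(R)|\le\delta
\]
for every box $R$ with type in $\T$.
\end{definition}

\begin{lemma}\label{le:null}
Let $H$ be a $\delta$-approximation of a model, let $R$ be a null box, and let $R_1,\dots,R_s\subseteq R$ be non-overlapping boxes of the same type as $R$. Then every $R_l$ is null and $\sum_l|V_H(R_l)|\le\delta$.
\end{lemma}

\begin{proof}
Complete the boxes $R_l$ to a subdivision of $R$. The volumes of its parts are non-negative for both functions. They add up to $0$ for $F$ and to at most $\delta$ for $H$.
\end{proof}

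\section{Main theorems}\label{se:main}

Throughout, $c$ and $c'$ denote positive constants. These constants, those implied by $O(\cdot)$, and the meaning of ``sufficiently large'' depend only on $n$ and $k$. We first record what is known at the two ends of the range.

\begin{proposition}\label{pr:ends}
For $n\ge2$ we have $\rho_{n,1}(N)=\Gamma_{n,1}(m)=0$ and, for $N,m\ge2$,
\[
\rho_{n,n}(N)=O\bigl(N^{-1}(\log N)^{n-1/2}\bigr),\qquad \Gamma_{n,n}(m)=O\bigl((\log m)^{n-1/2}\bigr).
\]
\end{proposition}

Our first theorem provides a single function that is badly approximable on every scale.

\begin{theorem}\label{th:single}
Let $2\le k\le n-2$. There is a $k$-increasing quasi-copula $C\colon\II^n\to\II$ such that
\[
\|G-C\|_\infty\ge cN^{-1/k}
\]
for every $N\in\NN$ and every $k$-increasing function $G\colon\II^n\to\II_N$.
\end{theorem}

The second theorem covers all intermediate values of $k$.

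\begin{theorem}\label{th:cube}
Let $2\le k\le n-1$ and put
\[
\sigma=\begin{cases}
1/k&\text{if } k\le n-2,\\
1/2&\text{if } k=n-1\ge3,\\
2/3&\text{if } k=2,\ n=3.
\end{cases}
\]
Then for all sufficiently large $N$
\[
cN^{-\sigma}\le\rho_{n,k}(N)\le c'N^{-1/(k+1)}.
\]
The lower bound holds already for pairs in which both functions satisfy Condition~\textbf{S} and $B-A\le1/N$.
\end{theorem}

Thus the criterion \eqref{eq:criterion} guarantees an $\II_N$-valued solution up to an error $N^{-1+o(1)}$ if and only if $k=1$ or $k=n$. On finite meshes we obtain the exact exponent, provided that $n\ge k+4$.

\begin{theorem}\label{th:mesh}
Let $2\le k\le n-4$. Then for all sufficiently large $m$
\[
\frac{c\,m^k}{(\log m)^3}\le\Gamma_{n,k}(m)\le2^{k-1}\binom nk m^k+1 .
\]
\end{theorem}

\section{Construction of a self-similar model and discussion of its properties}\label{se:self}

Fix $k\ge2$. We construct a model in $k+2$ variables with a $k$-variate section that has uniformly distributed mass. Its null boxes force the same section of any $\delta$-approximation to be nearly uniform on cubes whose side is a large constant multiple of $\delta$.

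\subsection{Constructing the model}

For $y,z\in\II$ put
\begin{align*}
D_0(y,z)&=\max\bigl\{y,z,2\min\{y,z\}\bigr\}, & \Lambda_0(y,z)&=\min\{y,2z\}+\min\{2y,z\},\\
D_1(y,z)&=y+z, & \Lambda_1(y,z)&=0,\\
D_2(y,z)&=\min\bigl\{y+1,2\max\{y,z\}\bigr\}, & \Lambda_2(y,z)&=2\min\{y,z\}.
\end{align*}
All six functions are increasing, and $D_0\le D_1\le D_2$. A check on each linear piece gives
\[
D_0+\Lambda_0=y+z+2\min\{y,z\},\qquad D_2+\Lambda_2=2y+\min\{y+1,2z\}.
\]
Hence $\Lambda_v$ and $D_v+\Lambda_v$ are distribution functions of positive measures. In particular, $\xi D_v+\Lambda_v$ is $2$-increasing for every $\xi\in\II$.

The variables of the model are $\x\in\II^k$, $u\in U_0\cup\dots\cup U_{2k}$ and $v\in\{0,1,2\}$, where $U_p=\{2p\}$ for even $p$ and $U_p=[2p,2p+1]$ for odd $p$. Write $\pi_i=\prod_{l\ne i}x_l$ and $\pi_{ij}=\prod_{l\ne i,j}x_l$. For $u=2p+z\in U_p$ put
\[
F^0(\x,u,v)=\begin{cases}
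x_1\cdots x_k&\text{if $p$ is even},\\[0.5ex]
\pi_iD_v(x_i,z)+\sum_{j\ne i}\pi_{ij}\Lambda_v(x_i,z)&\text{if } p=2i-1.
\end{cases}
\]
To join these pieces monotonically, define for integers $|d|\le2k-1$
\[
\gamma(d,v)=\begin{cases}
0&\text{if } d=0,\\
8k\sign d&\text{if } d\ne0,\ v=1,\\
8k\sign d+3k(v-1)+d&\text{if } d\ne0,\ v\ne1.
\end{cases}
\]
A unit step in $v$ increases $\gamma$ by at least $1$, unless $d=0$. A unit step in $d$ increases $\gamma$ by at least $1$, unless $v=1$ and both values of $d$ are non-zero. In the exceptional cases $\gamma$ does not change. Now let
\[
F(\x,u,v)=F^0(\x,u,v)+5\sum_{j=1}^k\gamma(p-2j+1,v)\,\pi_j\qquad(u\in U_p),
\]
and let $\T$ consist of all $k$-element sets that contain at least $k-1$ of the variables $x_1,\dots,x_k$. Finally, put $Y_i=U_{2i-2}\cup U_{2i-1}\cup U_{2i}$.

\begin{lemma}\label{le:self}
The pair $(F,\T)$ is a model. For each $i\in[k]$ the following boxes are null.
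\begin{itemize}
\item[\textup{(i)}] The variables $x_l$, $l\ne i$, range over $\II$, and $(x_i,u,v)$ ranges over an axis-parallel segment with endpoints in $\II\times U_{2i-1}\times\{0,1,2\}$ at which $D_v(x_i,z)$ has the same value.
\item[\textup{(ii)}] For some $j\ne i$ the variable $x_j$ is fixed, the other $x_l$ range over $\II$, the variable $u$ ranges from $\min Y_i$ to $\max Y_i$, and $v=1$.
\end{itemize}
\end{lemma}

\begin{proof}
On each piece $\II^k\times U_p\times\{v\}$ the function $F$ is a signed distribution function. So is its extension by zero: cancel the measure by a negative copy of its projection at the first value of $u$ after $U_p$, if there is one, and then do the same in $v$. Thus $F$ is a signed distribution function.

Let $F_j$ be the mixed derivative of $F$ in all the variables $x_l$, $l\ne j$. Denoting the right derivative in the first argument by $\partial$, we have
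\begin{equation}\label{eq:Fj}
F_j=5\gamma(p-2j+1,v)+\begin{cases}
x_j&\text{if $p$ is even},\\
D_v(x_j,z)&\text{if } p=2j-1,\\
x_j\,\partial D_v(x_i,z)+\partial\Lambda_v(x_i,z)&\text{if } p=2i-1,\ i\ne j.
\end{cases}
\end{equation}
The volume of a box with type in $\T$ is an integral of an increment of some $F_j$ in one of the variables $x_j,u,v$. We check that these increments are non-negative.

Clearly $F_j$ is increasing in $x_j$. It is increasing in $z$ within each $U_p$, because $D_v$ is increasing and $x_jD_v+\Lambda_v$ is $2$-increasing. The second summand in \eqref{eq:Fj} lies in $[0,5]$, so $F_j$ does not decrease in any step of $v$ or $p$ that increases $\gamma$. In an exceptional step of $v$ we have $p=2j-1$ and use $D_0\le D_1\le D_2$. In an exceptional step of $p$ we have $v=1$, and the second summand equals $x_j$ on both sides.

Statement (i) holds because $F_i=D_v(x_i,z)$ for $u\in U_{2i-1}$. Statement (ii) holds because $F_j=40k\sign(i-j)+x_j$ for $u\in Y_i$ and $v=1$.
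\end{proof}

\subsection{On approximations of the model}

Let $H$ be a $\delta$-approximation and put $E=H-F$. A vector $\mm\in\NN^k$ determines a grid in $\II^k$ whose $l$-th factor is divided into $m_l$ equal intervals. Put $|\mm|=\max_lm_l$ and
\[
T(\mm,u)=\sum_K\bigl|V_E(K\times\{u\}\times\{1\})\bigr|,
\]
where $K$ runs through the cells of the grid.

\begin{lemma}\label{le:modular}
Fix $i\in[k]$. Let $Q_1,\dots,Q_s$ be non-overlapping rectangles in the variables $(x_i,u)$ with vertices in $\II\times Y_i$, and let $K'$ run through the cells of the grid in the variables $x_l$, $l\ne i$. Then
\[
\sum_{K'}\sum_{l=1}^s\bigl|V_E(K'\times Q_l\times\{1\})\bigr|\le2|\mm|\delta .
\]
Moreover, $|T(\mm,u)-T(\mm,0)|\le2k|\mm|\delta$ for every $u$.
\end{lemma}

\begin{proof}
Choose $j\ne i$ and one of the $m_j$ grid intervals $[\xi,\xi']$ of the variable $x_j$. The volume of a $(k+1)$-box with this side is the difference of the volumes of its faces at $x_j=\xi'$ and at $x_j=\xi$. The faces at either value are non-overlapping parts of a null box from Lemma~\ref{le:self}(ii). By Lemma~\ref{le:null}, the interval contributes at most $2\delta$ to the sum. This proves the first assertion.

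For $u<u'$ in $Y_i$, take the products of the grid intervals of $x_i$ with $[u,u']$ as the rectangles. This gives $|T(\mm,u)-T(\mm,u')|\le2|\mm|\delta$. Consecutive sets $Y_i$ have a common point, so the second assertion follows.
\end{proof}

\begin{lemma}\label{le:doubling}
If $\mm'$ is obtained from $\mm$ by doubling $m_i$, then
\[
T(\mm',0)\le T(\mm,0)+(6k+25)|\mm|\delta .
\]
\end{lemma}

\begin{proof}
Put $u_0=\min U_{2i-1}$. Let $e(y,z,v)$ be the vector of the $E$-volumes of the cells $K'$ of Lemma~\ref{le:modular} at the point $(x_i,u,v)=(y,u_0+z,v)$, and let $\|\cdot\|$ be the $\ell_1$-norm. By Lemmas~\ref{le:null} and~\ref{le:self}(i), a change of one of $y,z,v$ that preserves $D_v(y,z)$ changes $e$ by at most $\delta$ in norm. The value of $D_v(y,z)$ is $2s$ at all points of the two chains
\begin{align*}
&(s,s,1),\ (s,s,0),\ (2s,s,0),\ (2s,0,0),\ (2s,0,1) &&(s\le\tfrac12),\\
&(s,s,1),\ (s,s,2),\ (2s-1,s,2),\ (2s-1,1,2),\ (2s-1,1,1) &&(s\ge\tfrac12).
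\end{align*}
The same is true of the first chain with $y$ and $z$ interchanged. Writing $e(y,z)=e(y,z,1)$, we obtain
\begin{align}
\|e(s,s)-e(2s,0)\|&\le4\delta&&(s\le\tfrac12),\label{eq:t1}\\
\|e(s,s)-e(2s-1,1)\|&\le4\delta&&(s\ge\tfrac12),\label{eq:t2}\\
\|e(s,0)-e(0,s)\|&\le8\delta&&(s\in\II).\label{eq:t3}
\end{align}

Let $[s,s']$ run through the $2m_i$ intervals of the refined grid. We have
\[
e(s',s')-e(s,s)=\bigl(e(s',0)-e(s,0)\bigr)+\bigl(e(0,s')-e(0,s)\bigr)+r_s,
\]
where $r_s=V_e([0,s']^2)-V_e([0,s]^2)$ and $V_e([0,0]^2)$ is read as zero. The sets $[0,s']^2\setminus[0,s]^2$ split into non-overlapping rectangles, so $\sum_s\|r_s\|\le2|\mm|\delta$ by Lemma~\ref{le:modular}. Together with \eqref{eq:t3} this gives
\[
2T(\mm',u_0)=2\sum_s\|e(s',0)-e(s,0)\|\le\sum_s\|e(s',s')-e(s,s)\|+32m_i\delta+2|\mm|\delta .
\]
By \eqref{eq:t1} and \eqref{eq:t2}, the last sum is at most $T(\mm,u_0)+T(\mm,u_0+1)+16m_i\delta$. Therefore
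\[
2T(\mm',u_0)\le T(\mm,u_0)+T(\mm,u_0+1)+50|\mm|\delta .
\]
Apply the second assertion of Lemma~\ref{le:modular} to the three terms, using $|\mm'|\le2|\mm|$.
\end{proof}

\begin{proposition}\label{pr:self}
If this model has a $\delta$-approximation with values in $\eta\ZZ$, where $\eta\ge1/N$ and $N\in\NN$, then $\delta\ge N^{-1/k}/(105k^2)$.
\end{proposition}

\begin{proof}
Put $T_m=T((m,\dots,m),0)$. Then $T_1\le\delta$, and $k$ applications of Lemma~\ref{le:doubling} give
\[
T_{2m}\le T_m+2k(6k+25)m\delta\le T_m+37k^2m\delta .
\]
Hence $T_m\le37k^2m\delta$ whenever $m$ is a power of $2$. Take the least such $m$ with $m^k\ge2N$, so that $m\le2\sqrt2\,N^{1/k}$. Each cell has $F$-volume $m^{-k}\le\eta/2$, while its $H$-volume is in $\eta\ZZ$. It therefore contributes at least $m^{-k}$ to $T_m$. So $1\le T_m\le105k^2N^{1/k}\delta$.
\end{proof}

\section{Construction of a cyclic model and discussion of its properties}\label{se:cyclic}

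With only $k+1$ variables we use a different mechanism. The null boxes pass a section around a closed cycle and return it slightly shifted. The mass carried by this shift through a thin strip will be half a unit.

\subsection{Constructing the model}

Let $k\ge2$, $p\in\NN$ and $\theta=1/p$. For $y,z\in[0,3]$ put
\[
P(y,z)=\min\{y+\theta,z,2\},\qquad\alpha(y)=\min\{y,1\},\qquad\beta(y)=\max\{y-2,0\}.
\]
For $\x\in[0,3]^3$ write $\alpha_i=\alpha(x_i)$ and $\beta_i=\beta(x_i)$, with indices modulo $3$, and define
\[
\Phi(\x)=\sum_{i=1}^3\Bigl(P(x_i,x_{i+1})\beta_{i+2}+(1-\alpha_i)\min\{\beta_{i+1},\beta_{i+2}\}\Bigr).
\]
Let $W=\{w_1,\dots,w_{k-2}\}$ be further variables, ranging over $\II$. Put $F=w_1\cdots w_{k-2}\,\Phi(\x)$, and let $\T$ consist of the three sets $W\cup\{x_i,x_{i+1}\}$. The following identities and their cyclic shifts are immediate from the definition:
\begin{align}
\Phi(x_1,x_2,x_3)&=P(x_1,x_2)\beta_3&&(x_1,x_2\le2),\label{eq:c1}\\
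\Phi(x_1,1,x_3)-\Phi(x_1,0,x_3)&=\max\{\beta_1,\beta_3\}&&(x_1,x_3\ge2).\label{eq:c2}
\end{align}

\begin{lemma}\label{le:cyclic}
The pair $(F,\T)$ is a model, and $\var F\le12$.
\end{lemma}

\begin{proof}
Each of the six products in $\Phi$ is a signed distribution function of variation $2$. By cyclic symmetry it remains to show that $\Phi$ is $2$-increasing in $(x_1,x_2)$ for fixed $x_3$. If $x_3\le2$, then
\[
\Phi=P(x_2,x_3)\beta_1+P(x_3,x_1)\beta_2+(1-\alpha_3)\min\{\beta_1,\beta_2\},
\]
and each term is $2$-increasing. If $x_3\ge2$, then up to functions of one variable $\Phi$ equals
\begin{align*}
P(x_1,x_2)\beta_3&+\bigl(P(x_2,x_3)-\alpha_2\bigr)\beta_1+\alpha_2\max\{\beta_1-\beta_3,0\}\\
&+\bigl(P(x_3,x_1)-\alpha_1\bigr)\beta_2+\alpha_1\max\{\beta_2-\beta_3,0\}.
\end{align*}
The first term is $2$-increasing. Since $\theta\le1$, each of the others is the product of an increasing function of $x_1$ and an increasing function of $x_2$.
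\end{proof}

\subsection{On approximations of the model}

\begin{proposition}\label{pr:cyclic}
Put $\sigma=2/3$ if $k=2$ and $\sigma=1/2$ if $k\ge3$. Let $0<\eta\le1$ and $p=\lceil\eta^{-\sigma}\rceil$. If this model has a $\delta$-approximation $H$ with values in $\eta\ZZ$, then $\delta\ge\eta^\sigma/40$.
\end{proposition}

\begin{proof}
Put $\lambda=p\eta/6\le1$ and $q=\lfloor1/\lambda\rfloor$, so that $1/q\le p\eta/3$. Consider the cube $\II^{k-1}$ with coordinates $(w_1,\dots,w_{k-2},t)$. By cuts perpendicular to its first axis choose $q$ non-overlapping \emph{strips} $Z$ of width $\lambda$. The first axis is that of $t$ if $k=2$ and that of $w_1$ if $k\ge3$.

For $0\le j\le p$ let $a_j^i(Z)$ be the $H$-volume of the $(k-1)$-box given by
\[
(w_1,\dots,w_{k-2},x_{i+2}-2)\in Z,\qquad(x_i,x_{i+1})=(j\theta,2).
\]
Define $b_j^i(Z)$ in the same way with $(x_i,x_{i+1})=(2,j\theta)$. Put $a_j=\sum_ia_j^i$, $b_j=\sum_ib_j^i$, and $f_j=a_j-b_j\in\eta\ZZ$. We need three estimates.

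First, for $j<j'$ the difference $a_{j'}^i-a_j^i$ is the $H$-volume of a box with type in $\T$. By \eqref{eq:c1}, its $F$-volume is $(j'-j)\theta\lambda$. Since $3\theta\lambda=\eta/2$,
\begin{equation}\label{eq:e1}
|a_{j'}(Z)-a_j(Z)-(j'-j)\eta/2|\le3\delta .
\end{equation}

Second, for $j\in[p]$ the function $P$ has the same value at the three points $((j-1)\theta,2)$, $((j-1)\theta,j\theta)$ and $(2,j\theta)$. By \eqref{eq:c1}, the two segments joining them in the plane $(x_i,x_{i+1})$ give null boxes when multiplied by $\II^{k-2}\times[2,3]$. Lemma~\ref{le:null}, summed over $i$, yields
\begin{equation}\label{eq:e2}
\sum_Z|b_j(Z)-a_{j-1}(Z)|\le6\delta .
\end{equation}

Third, for $0<t\le1$ consider the two segments joining $(2,2+t)$ and $(2+t,2)$ to $(2+t,2+t)$ in the plane $(x_i,x_{i+2})$. By \eqref{eq:c2}, they give null boxes when $x_{i+1}$ and the variables in $W$ range over $\II$. In both $b_j^i(Z)$ and $a_j^{i+1}(Z)$ we have $x_{i+1}=j\theta$, while $(x_i,x_{i+2})$ is $(2,2+t)$ in the former and $(2+t,2)$ in the latter. So the increment of $b_j^i(Z)-a_j^{i+1}(Z)$ from $j-1$ to $j$ is a signed sum of at most four $H$-volumes of parts of these null boxes, two for each end of the range of $t$ in $Z$. The parts belonging to different $j$ do not overlap. Summing over $i$, we get
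\begin{equation}\label{eq:e3}
\sum_{j=1}^p|f_j(Z)-f_{j-1}(Z)|\le12\delta .
\end{equation}
If $k\ge3$, then all strips use the same null boxes, and the parts belonging to different strips do not overlap either. In that case the sum of the left-hand sides of \eqref{eq:e3} over all strips is at most $12\delta$.

Let $\mu(Z)$ be the number of $j\in[p]$ with $f_j(Z)\ne f_{j-1}(Z)$, and let $\bar\mu$ be its mean over the strips. Each such change has size at least $\eta$. Hence
\[
\bar\mu\le12\delta/\eta\quad\text{if }k=2,\qquad\bar\mu\le12\delta/(q\eta)\le4p\delta\quad\text{if }k\ge3 .
\]
For a fixed strip, split $[p]$ into at most $1+\mu(Z)$ intervals $\{j+1,\dots,j'\}$ on each of which $f_l$ has a constant value $f$. On such an interval
\[
a_{j'}-a_j=(j'-j)f+\sum_{l=j+1}^{j'}(b_l-a_{l-1}).
\]
Since $|f-\eta/2|\ge\eta/2$, inequality \eqref{eq:e1} gives
\[
(j'-j)\eta/2\le3\delta+\sum_{l=j+1}^{j'}|b_l-a_{l-1}| .
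\]
We sum over the intervals, average over the strips, and use \eqref{eq:e2}:
\begin{equation}\label{eq:e4}
p\eta/2\le3\delta+3\delta\bar\mu+6p\delta/q\le3\delta+3\delta\bar\mu+2p^2\eta\delta .
\end{equation}

Suppose that $\delta<1/(20p)$. We have $p^2\eta\ge1$, and also $p^3\eta^2\ge1$ if $k=2$. The three terms on the right of \eqref{eq:e4} are then at most $0.15p\eta$, $0.09p\eta$ and $0.1p\eta$, a contradiction. Thus $\delta\ge1/(20p)\ge\eta^\sigma/40$.
\end{proof}

\section{Construction of a periodic model and discussion of its properties}\label{se:mesh}

The last model has $k+4$ variables, each ranging over $[m]$. It contains many disjoint copies of a small linear system with a real solution that is far from every integer solution. Let $k\ge2$, put $r=\lceil k\log_2m\rceil$ and $\ell=9r$, and assume that $m\ge\max\{2,\ell\}$.

\subsection{Constructing the model}

Take vertices $P^l_a$, where $0\le l\le r$ and $a\in\ZZ/3\ZZ$. For $l\in[r]$ and each $a$ take the \emph{triangles}
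\[
\{P^l_a,P^{l-1}_{2a},P^{l-1}_{2a+1}\},\qquad
\{P^l_a,P^{l-1}_{2a+1},P^{l-1}_{2a+2}\},\qquad
\{P^l_a,P^l_{a+1},P^{l-1}_{2a+2}\}.
\]
There are $\ell$ triangles and $3r+3\le\ell$ vertices. A \emph{cocycle} is an antisymmetric function $\omega$ on pairs of vertices lying in a common triangle such that $\omega(P,P')+\omega(P',P'')=\omega(P,P'')$ on every triangle. Its \emph{periods} are $h_l(\omega)=\sum_a\omega(P^l_a,P^l_{a+1})$. The three triangles above give
\[
\omega(P^l_a,P^l_{a+1})=\omega(P^l_a,P^{l-1}_{2a})-\omega(P^l_{a+1},P^{l-1}_{2a+2})+\omega(P^{l-1}_{2a},P^{l-1}_{2a+1})+\omega(P^{l-1}_{2a+1},P^{l-1}_{2a+2}).
\]
When we sum over $a$, the first two terms on the right cancel, so $h_l(\omega)=2h_{l-1}(\omega)$. Consequently,
\begin{equation}\label{eq:period}
h_r(\omega)\in2^r\ZZ\qquad\text{for every integer-valued cocycle }\omega .
\end{equation}
On the other hand, the formulas
\[
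\omega_0(P^l_a,P^l_{a+1})=2^l/6,\qquad\omega_0(P^l_a,P^{l-1}_{2a+b})=2^{l-1}b/6\quad(b=0,1,2)
\]
define a real cocycle with $h_r(\omega_0)=2^{r-1}$.

Identify the vertices with distinct residues modulo $\ell$. List the triangles as $\tau_1,\dots,\tau_\ell$ and extend the list periodically. For an integer $u$, the notation $u\in\tau_z$ refers to its residue. For each triangle $\tau$ choose $f_\tau\colon\tau\to\RR$ with $f_\tau(P')-f_\tau(P)=\omega_0(P,P')$. Given $\z=(z_1,z_2)$, the function $f_{\tau_{z_1}}-f_{\tau_{z_2}}$ has a constant value $\kappa(\z)$ on $\tau_{z_1}\cap\tau_{z_2}$. We put $\kappa(\z)=0$ if this intersection is empty. Writing $\chi$ for an indicator, define
\[
g(u,v,\z)=g_0+\kappa(\z)\chi(v\text{ odd})+\begin{cases}
f_{\tau_{z_2}}(u)&\text{if } u\in\tau_{z_2},\\
f_{\tau_{z_1}}(u)-\kappa(\z)&\text{if } u\in\tau_{z_1},\\
0&\text{otherwise},
\end{cases}
\]
where the constant $g_0$ is chosen so that $g\ge0$. This function has three properties.
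\begin{itemize}
\item[(G1)] The difference $g(u',v,\z)-g(u,v,\z)$ does not depend on $v$.
\item[(G2)] If $v$ is even and $u\in\tau_{z_2}$, then $g(u,v,\z)$ does not depend on $z_1$.
\item[(G3)] If $v$ is odd and $u\in\tau_{z_1}$, then $g(u,v,\z)$ does not depend on $z_2$.
\end{itemize}

Let $W=\{w_1,\dots,w_{k-2}\}$ and $K=m\max g$, and put
\begin{gather*}
\chi_1=\chi(u\notin\tau_{z_2})+\chi(v\text{ odd}),\qquad\chi_2=\chi(u\notin\tau_{z_1})+\chi(v\text{ even}),\\
F=w_1\cdots w_{k-2}\bigl(x_1x_2\,g+Kx_1z_1\chi_1+Kx_2z_2\chi_2\bigr).
\end{gather*}
Let $\T$ consist of the unions of $W$ with $\{x_1,x_2\}$, $\{u,v\}$, $\{x_1,z_1\}$ and $\{x_2,z_2\}$. By a \emph{slice} we mean a $k$-box whose non-trivial sides are all equal to $[1,m]$.

\begin{lemma}\label{le:periodic}
The pair $(F,\T)$ is a model on $[m]^{k+4}$. All slices of type $W\cup\{u,v\}$ are null, and so are the slices of type $W\cup\{x_i,z_i\}$ on which $\chi_i=0$.
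\end{lemma}

\begin{proof}
It suffices to consider boxes with unit sides. For the four types their volumes are, respectively,
\[
g,\qquad0,\qquad x_2\Delta_{z_1}g+K\chi_1,\qquad x_1\Delta_{z_2}g+K\chi_2,
\]
where $\Delta$ denotes a unit difference. The second value follows from (G1), since $\chi_1$ and $\chi_2$ also have this property. The function $\chi_i$ is constant on each slice of type $W\cup\{x_i,z_i\}$. If it is zero there, the volume vanishes by (G2) or (G3). Otherwise the volume is non-negative by the choice of $K$.
\end{proof}

\subsection{On approximations of the model}

\begin{proposition}\label{pr:periodic}
If this model has an integer-valued $\delta$-approximation $H$, then $\delta\ge m^k/(8\cdot3^{k+2}\ell^3)$.
\end{proposition}

\begin{proof}
Suppose that $\delta$ is smaller. A \emph{defect} is a $k$-box with unit sides and non-zero $H$-volume that lies in one of the null slices of Lemma~\ref{le:periodic}. There are at most $3m^4$ such slices. By Lemma~\ref{le:null} and integrality, there are at most $3m^4\delta$ defects.

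A \emph{block} is a product of sets of consecutive integers, with $\ell$ elements in each of the variables $u,z_1,z_2$ and two elements in each of the other $k+1$ variables. The domain contains at least $(m/3)^{k+1}(m/2\ell)^3>3m^4\delta$ pairwise disjoint blocks. So some block contains no defect.

In this block let $g'(u,v,\z)$ be the $H$-volume of the unit box in the variables $W\cup\{x_1,x_2\}$. Then $g'$ is integer-valued and $|g'-g|\le\delta$. It also satisfies (G1)--(G3) within the block. Indeed, $\Delta_u\Delta_vg'$ is a signed sum of four $H$-volumes of unit boxes of type $W\cup\{u,v\}$. Likewise, $\Delta_{z_i}g'$ is the difference of two $H$-volumes of unit boxes of type $W\cup\{x_i,z_i\}$, and these lie in null slices when $\chi_i=0$. None of these boxes is a defect.

The block contains each residue of $u$, $z_1$ and $z_2$ exactly once. For vertices $P,P'$ in a common triangle choose $\z$ with $P,P'\in\tau_{z_1}\cap\tau_{z_2}$, and put
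\[
\omega(P,P')=g'(P',v,\z)-g'(P,v,\z).
\]
By (G1) this does not depend on $v$. It then follows from (G2) and (G3) that it does not depend on the choice of $z_1$ or $z_2$. Choosing $\tau_{z_1}=\tau_{z_2}$ shows that $\omega$ is an integer-valued cocycle. The same formula applied to $g$ gives $\omega_0$, so $|\omega-\omega_0|\le2\delta$. By \eqref{eq:period},
\[
6\delta\ge|h_r(\omega)-h_r(\omega_0)|\ge2^{r-1}\ge m^k/2,
\]
which contradicts the assumption on $\delta$.
\end{proof}

\section{From a model to the unit cube}\label{se:cube}

A model in fewer than $n$ variables can be regarded as a model in $n$ variables that does not depend on the additional ones. Fixing those variables in a $\delta$-approximation gives a $\delta$-approximation of the original model. We now make the volumes of all remaining types non-negative.

\begin{lemma}\label{le:completion}
Let $(F,\T)$ be a model on a domain $X$ in $n$ variables, and let $M\ge2^n\var F$. Let $X^*$ be obtained by adjoining a new least point to each factor of $X$. There is a grounded $k$-increasing function $\widehat F$ on $X^*$ with maximum $M$ such that $V_{\widehat F}(R)=V_F(R)$ for all boxes $R$ in $X$ with type in $\T$.
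\end{lemma}

\begin{proof}
Let $\nu$ be the signed measure of $F$. For $I\subseteq[n]$ put
\[
F^I(\x)=|\nu|\bigl(\{\z\in X\mid z_i\le x_i\text{ for all }i\in I\}\bigr).
\]
If $R$ has type $J$, then $V_{F^I}(R)\ge0$. This volume is zero if $J\not\subseteq I$, and it is at least $|V_F(R)|$ if $J=I$. Therefore
\[
\widehat F=F+\sum_{|I|\le k,\ I\notin\T}F^I
\]
is $j$-increasing for $0\le j\le k$, and it has the same volumes as $F$ for the types in $\T$. Its maximum is at most $2^n\var F$, and we raise it to $M$ by adding a constant.

Extend $\widehat F$ by zero to $X^*$. A $k$-box with a variable fixed at a new point has volume zero. For any other $k$-box, fix at its upper end each variable whose lower end is new. This gives a $j$-box in $X$ with $j\le k$ and the same volume.
\end{proof}

The next lemma follows the classical proof of Sklar's theorem; see \cite{Nel06}.

\begin{lemma}\label{le:sklar}
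Let $k\ge2$, and let $\Psi$ be a grounded $k$-increasing function with maximum $1$ on a domain $X$. There are a $k$-increasing quasi-copula $C$ and increasing maps $\phi_i\colon X_i\to\II$, sending the endpoints of $X_i$ to $0$ and $1$, such that $\Psi=C\circ\phi$, where $\phi(\x)=(\phi_1(x_1),\dots,\phi_n(x_n))$.
\end{lemma}

\begin{proof}
Let $\phi_i$ be obtained from $\Psi$ by giving all variables except $x_i$ their largest values. Since $\Psi$ is $1$-increasing and $2$-increasing,
\begin{equation}\label{eq:lip}
|\Psi(\x)-\Psi(\y)|\le\sum_i|\phi_i(x_i)-\phi_i(y_i)| .
\end{equation}
Hence $\Psi=C\circ\phi$ for a grounded, $k$-increasing, Lipschitz function $C$ on $\prod_i\phi_i(X_i)$ whose margins are the identity. Extend $C$ to the closure by continuity. Then extend it to $\II^n$ by linear interpolation across the complementary intervals, one variable at a time.

Each step preserves $k$-increasingness. If the interpolated variable is not in the type of a box, the volume is a convex combination of previous volumes. If it is in the type, the volume is an increment of the linear interpolant of an increasing function. Groundedness and the margins are preserved as well. Finally, \eqref{eq:lip} applied to $C$ shows that $C$ is a quasi-copula.
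\end{proof}

\begin{proposition}\label{pr:transfer}
Let $k\ge2$, let $(F,\T)$ be a model in at most $n$ variables, and let $M\ge\max\{1,2^n\var F\}$. There is a $k$-increasing quasi-copula $C\colon\II^n\to\II$ with the following property. For every $N$ and every $k$-increasing $G\colon\II^n\to\II_N$, the model has a $\delta$-approximation with values in $(M/N)\ZZ$, where $\delta=2^kM\|G-C\|_\infty$.
\end{proposition}

\begin{proof}
By Lemmas~\ref{le:completion} and~\ref{le:sklar} we can write $\widehat F=M\,C\circ\phi$. The function $H=M\,G\circ\phi$ is $k$-increasing and satisfies $|H-\widehat F|\le M\|G-C\|_\infty$. Since a $k$-box has $2^k$ vertices, the restriction of $H$ to $X$ is the required approximation.
\end{proof}

\section{Proofs of the main theorems}\label{se:proofs}

We begin with the rounding procedure behind both upper bounds.

\begin{lemma}\label{le:round}
Let $C$ be a $k$-increasing standardized function on $\II_m^n$, and put $s=2^{k-1}\binom nkm^k$. For every $N$ there is a $k$-increasing standardized $G\colon\II_m^n\to\II_N$ with $\|G-C\|_\infty\le(s+1)/N$.
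\end{lemma}

\begin{proof}
If $N<s$, take the indicator of the point $(1,\dots,1)$. Suppose that $N\ge s$. For each $k$-element set $I\subseteq[n]$, place a unit mass at each of the $m^k$ mesh points whose coordinates are positive in $I$ and equal to $1/m$ outside $I$. Let $\Sigma$ be the distribution function of the sum of all these masses, and put
\[
NG=\lfloor(N-s)C\rfloor+2^{k-1}\Sigma .
\]
Then $G$ is standardized and $|NG-NC|\le s+1$. A $k$-box with a variable fixed at $0$ has $G$-volume zero. Every other $k$-box has $\Sigma$-volume at least $1$, whereas taking integer parts lowers its volume by at most $2^{k-1}$. So $G$ is $k$-increasing.
\end{proof}

\begin{proof}[Proof of Proposition~\textup{\ref{pr:ends}}]
For $k=1$ take $G=A$. Let $k=n$, and let $C$ be an $n$-increasing standardized function on $\II^n$. By Lemma~\ref{le:sklar}, $C=Q\circ\phi$ for a copula $Q$. Compose the empirical distribution function from Theorem~\ref{th:ABN} with $\phi$, and replace its value by zero wherever some $x_i=0$. The result is standardized, and it is $n$-increasing by the last step in the proof of Lemma~\ref{le:completion}. It lies within $c_nN^{-1}(\log N)^{n-1/2}$ of $C$.

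On the mesh $\II_m^n$, the function $NC$ is the distribution function of $m^n$ non-negative point masses. Keep their integer parts. The fractional parts have an integer total $N'\le m^n$. If $N'\ge2$, normalize them, apply the preceding paragraph with $N'$ in place of $N$, and restrict to the mesh. This replaces them by integer masses with error $O((\log m)^{n-1/2})$. If $N'\le1$, any placement of $N'$ unit masses at positive mesh points has error at most $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\textup{\ref{th:single}}]
The model of Section~\ref{se:self} has $k+2\le n$ variables and depends only on $k$. Let $C$ be given by Proposition~\ref{pr:transfer} with $M=\max\{1,2^n\var F\}$. For every $k$-increasing $G\colon\II^n\to\II_N$, Proposition~\ref{pr:self} with $\eta=M/N$ gives
\[
2^kM\|G-C\|_\infty\ge N^{-1/k}/(105k^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\textup{\ref{th:cube}}]
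We first find a $k$-increasing quasi-copula $C$ at distance at least $cN^{-\sigma}$ from every $k$-increasing $G\colon\II^n\to\II_N$. For $k\le n-2$ this is Theorem~\ref{th:single}. For $k=n-1$ put $M=12\cdot2^n$, let $N\ge M$, and take the model of Section~\ref{se:cyclic} with $\eta=M/N$ and $p=\lceil\eta^{-\sigma}\rceil$. Lemma~\ref{le:cyclic} and Propositions~\ref{pr:cyclic} and~\ref{pr:transfer} provide $C$, which in this case depends on $N$.

Now put $C_N(\x)=C(\lfloor Nx_1\rfloor/N,\dots,\lfloor Nx_n\rfloor/N)$ and
\[
A=\lfloor NC_N\rfloor/N,\qquad B=\lceil NC_N\rceil/N .
\]
These functions are standardized, they satisfy Condition~\textbf{S} with the set $\II_N$, and $B-A\le1/N$. The pair $k$-avoids sure loss because it encloses $C_N$. If $A-\varepsilon\le G\le B+\varepsilon$, then $\|G-C\|_\infty\le\varepsilon+(n+1)/N$. Hence
\[
\gap_{k,N}(A,B)\ge cN^{-\sigma}-(n+1)/N,
\]
and the lower bound follows since $\sigma<1$.

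For the upper bound, let $C$ be a $k$-increasing function between given standardized bounds, and write $C=Q\circ\phi$ as in Lemma~\ref{le:sklar}. Let $G_0$ be obtained from the restriction of $Q$ to $\II_m^n$ by Lemma~\ref{le:round}, and put
\[
G(\x)=G_0\bigl(\lfloor m\phi_1(x_1)\rfloor/m,\dots,\lfloor m\phi_n(x_n)\rfloor/m\bigr).
\]
This function is standardized and $k$-increasing, and $\|G-C\|_\infty\le n/m+O(m^k/N)$. Choose $m=\lceil N^{1/(k+1)}\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\textup{\ref{th:mesh}}]
The upper bound is Lemma~\ref{le:round}. For the lower bound, regard the model of Section~\ref{se:mesh} as a model on $[m]^n$, and apply Lemma~\ref{le:completion} with a sufficiently large integer $M=N$. Identify $X^*$ with $\II_m^n$. Then $\widehat F/N$ is standardized and $k$-increasing, so the pair $A=\lfloor\widehat F\rfloor/N$, $B=\lceil\widehat F\rceil/N$ $k$-avoids sure loss.

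If $G\colon\II_m^n\to\II_N$ is $k$-increasing and $A-\varepsilon\le G\le B+\varepsilon$, then $NG$ gives an integer-valued $2^k(N\varepsilon+1)$-approximation of the model. By Proposition~\ref{pr:periodic},
\[
2^k(N\varepsilon+1)\ge\frac{m^k}{8\cdot3^{k+2}\ell^3}.
\]
Since $\ell=O(\log m)$, this proves the theorem.
\end{proof}

\section*{Concluding remarks}

The criterion of \cite{KKMOSS} treats all orders $k$ alike, but its version on a finite scale does not. Apart from a logarithmic factor, the precision of the bounds can be retained exactly for $k=1$ and $k=n$. For $2\le k\le n-2$, the number of scale steps needed to guarantee accuracy $\varepsilon$ lies between constant multiples of $\varepsilon^{-k}$ and $\varepsilon^{-(k+1)}$.

The exact exponent on the unit cube remains open, and for $k=n-1$ our bounds are further apart. Theorem~\ref{th:mesh} does not settle this question, because it places no restriction on $N$ in terms of $m$. The order of $\Gamma_{n,k}(m)$ for $k\ge2$ and $1\le n-k\le3$ is also open.

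\end{document}
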